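\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\veps}{\varepsilon}
\newcommand{\cC}{\mathcal C_\veps}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\Var}{\operatorname{Var}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Optimal sampling for regularized optimal transport]{Optimal sampling for divergence regularized optimal transport with radial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

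\begin{document}

\begin{abstract}
We study how accurately divergence regularized optimal transport can be computed from $n$ chosen and weighted points per marginal. For locally Lipschitz radial costs and a class of divergences containing the entropy and all Tsallis divergences of order greater than one, stratified sampling has error $n^{-1/2-1/k}$ up to logarithms, where $k$ bounds the covering dimension of the supports. This is the product of the Monte Carlo rate and the quantization rate. It holds under exponential tails, and on compact sets it is uniform in the second marginal. For Ahlfors $k$-regular measures, no rule that ignores the cost improves this uniform rate.

For compactly supported Ahlfors $k$-regular measures, entropic regularization and the cost $|x-y|^p$, with $p\ge1$ not an even integer, the optimal uniform error has order $n^{-1-p/k}$. For $p=2$ it decays faster than any power. In contrast, for $p=2$ and quadratic regularization, the optimal root mean square error has order $n^{-1/2-5/(2d)}$. Here the first marginal has a density bounded above and below on a ball of $\R^d$, and the second is the worst one on a sufficiently large ball.
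\end{abstract}

\maketitle

\section{Introduction}

Fix probability measures $\mu,\nu$ on $\R^d$, a cost $c$, a convex function $\varphi$ and $\veps>0$. The \emph{regularized optimal transport} cost is
\begin{equation}\label{eq:ROT}\tag{ROT}
\cC(\mu,\nu):=\inf_{\pi}\int c\,d\pi+\veps\int\varphi\Big(\frac{d\pi}{d(\mu\otimes\nu)}\Big)\,d(\mu\otimes\nu),
\end{equation}
where $\pi\ll\mu\otimes\nu$ runs over the couplings of $\mu$ and $\nu$. The choice $\varphi(t)=t\log t$ gives \emph{entropic optimal transport} (EOT), and $\varphi(t)=(t^2-1)/2$ gives \emph{quadratically regularized optimal transport} (QOT).

To evaluate \eqref{eq:ROT}, one replaces each marginal by a measure on $n$ points. Two ways of doing so are well understood. Quantization gives an error $O(n^{-1/d})$, because $\cC$ is Lipschitz in the Wasserstein distance \cite{EN}. Independent sampling gives the parametric rate $n^{-1/2}$. Han and Wiesel \cite{HW} proved the latter, up to logarithms, for nonsmooth radial costs, marginals with exponential tails and a class of divergences that includes EOT and QOT. The exponent $1/2$ is the same for all these costs and divergences, since it is already forced by the fluctuations of a sample mean.

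In this paper we ask how many points \eqref{eq:ROT} needs when they may be chosen. The choice should depend only on the marginal being discretized, so that the same points can be compared with any other measure. We obtain three sharp rates, stated here for fixed $\veps$ and a compactly supported Ahlfors regular marginal of dimension $k$.

\begin{enumerate}
\item For locally Lipschitz radial costs the two known rates \emph{multiply}. Stratified sampling has error $n^{-1/2-1/k}$ up to logarithms, uniformly over second marginals on a ball, and no rule that ignores the cost does better (Theorems \ref{thm:main} and \ref{thm:sharp}). With $k=d$ and a fixed second marginal, the upper bound covers the whole setting of \cite{HW}.
\item For EOT with cost $|x-y|^p$, where $p\ge1$ is not an even integer, the optimal rate is $n^{-1-p/k}$ (Theorem \ref{thm:power}). This is faster than $1/n$ in every dimension.
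\item For QOT with cost $|x-y|^2$ and a density bounded above and below on a ball, the optimal root mean square rate is $n^{-1/2-5/(2d)}$, if the second marginal ranges over a sufficiently large ball (Theorem \ref{thm:qot}). For EOT with the same cost, the error decays faster than any power of $n$.
\end{enumerate}

Thus EOT and QOT, which have the same rate under independent sampling, have very different rates under optimal sampling. In high dimension, no choice of points improves much on the Monte Carlo exponent for QOT.

\subsection{Related work}

Parametric rates for EOT under independent sampling were obtained in \cite{Gen,MNW,RS,Str}. Other divergences are treated in \cite{BEZ,GBN,HW}, and by Gonz\'alez-Sanz, Nutz and Stromme \cite{GNS}, who give explicit bounds for general divergences on compact sets. Leung, Okada and Wong \cite{LOW} determine the minimax rate of EOT jointly in $n$ and $\veps$, up to logarithms.

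Chosen points, often called coresets, are obtained by quantization in \cite{CGS,BGGS} and from entropic transport criteria in \cite{HBM,YLW}. Kokot and Luedtke \cite{KL} reduce coreset selection for the Sinkhorn divergence with quadratic cost to kernel quadrature, and obtain coresets of polylogarithmic size. Fast convergence for EOT with a smooth cost follows from the smoothness of the potentials \cite{Gen}, and we record it only for comparison. For nonsmooth costs or for QOT, we know of no earlier sharp rates for chosen points.

For the integral of a single function of smoothness $s$, the randomized rate $n^{-1/2-s/d}$ is classical \cite{Bak,Hab}. It does not apply directly to \eqref{eq:ROT}, because the dual potentials adapt to the sample, and uniformly over Lipschitz functions the rate is only $n^{-1/d}$. We overcome this with Maurey's empirical method \cite{Pis} and a version of the density bound of \cite{Str,HW}. We also use the positive cubature of Tchakaloff \cite{Tch}, the adaptive partitions of Birman and Solomyak \cite{BS}, and the Fourier method of discrepancy theory \cite{BC}. The exponent $1/2+5/(2d)$ is familiar from approximation by ridge functions $(\theta\cdot x-a)_+^2$, a relative of the zonoid problem; see \cite{BLM,Sie}.

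\subsection{Notation}

Let $B_t(x)$ be the closed Euclidean ball and $B_t:=B_t(0)$. For a compact set $S$, let $\mathcal N(S,t)$ be the least number of balls of radius $t$ covering $S$, and $\delta_n(S)$ the least radius for which $n$ balls suffice. We write $\cP(S)$ for the probability measures on $S$, and $\cP_n$ for the elements of $\cP(B_1)$ supported on at most $n$ points. The uniform discretization error is
\[
\Delta_R(\mu',\mu):=\sup_{\nu\in\cP(B_R)}|\cC(\mu',\nu)-\cC(\mu,\nu)|.
\]
For $0<k\le d$, we call $\mu$ \emph{upper $k$-regular} if $\mu(B_t(x))\le Kt^k$ for some $K$ and all $x,t$. It is (Ahlfors) \emph{$k$-regular} if also $\mu(B_t(x))\ge t^k/K$ for $x\in\spt\mu$ and $t\le1$. In that case $\delta_n(\spt\mu)=O(n^{-1/k})$.

Let $\cD_\ell$ be the family of cubes $\ell(z+[0,1)^d)$, $z\in\mathbb Z^d$, that meet $B_1$, and let $x_Q$ be the center of $Q$. We write $E_r(F,Q)$ for the uniform distance on $\overline Q$ from $F$ to the polynomials of degree less than $r$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the quantities listed in the theorem under discussion.

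\section{Main Results}

We use three assumptions. The first is needed only for unbounded supports.

\begin{assumption}\label{as:tail}
There are $c_0,\kappa>0$ such that $\mu(B_t^c)\vee\nu(B_t^c)\le2\exp(-c_0t^\kappa)$ for all $t>0$.
\end{assumption}

The other two are in force throughout.

\begin{assumption}\label{as:cost}
We have $c(x,y)=h(|x-y|)$, where for some $p\ge1$ and $C_p>0$ the profile $h:[0,\infty)\to\R$ satisfies
\[
|h(t)-h(t')|\le C_p(1+t\vee t')^{p-1}|t-t'|.
\]
\end{assumption}

\begin{assumption}\label{as:div}
The function $\varphi:[0,\infty)\to\R$ is continuous, strictly convex and superlinear, with $\varphi(1)=0$. Its conjugate $\psi(t):=\sup_{s\ge0}(st-\varphi(s))$ is $C^1$, satisfies $\psi'(t_0)=1$ for some $t_0>0$, and is strictly convex on a neighborhood of $[t_0,\infty)$. For some $A\ge1$,
\begin{equation}\label{eq:growth}
\psi'(t+1)\le A(1+\psi'(t)),\qquad t\in\R.
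\end{equation}
\end{assumption}

\begin{example}
Assumption \ref{as:div} holds for EOT, where $\psi(t)=e^{t-1}$. It also holds for the Tsallis divergence $\varphi(t)=(t^\alpha-1)/\alpha$ with $\alpha>1$, where $\psi'(t)=t_+^{\beta-1}$ and $\beta=\alpha/(\alpha-1)$. More generally, the assumptions of \cite{HW} imply ours: there $\psi''/\psi'$ is bounded on $[t_0,\infty)$, which gives \eqref{eq:growth}.
\end{example}

\begin{definition}\label{def:strat}
Let $\mu$ have compact support and let $\delta\ge\delta_n(\spt\mu)$. Partition $\spt\mu$ into at most $n$ Borel cells of diameter at most $2\delta$. From each cell $Q$ of positive mass, draw $n_Q:=\lceil n\mu(Q)\rceil$ points with law $\mu(\cdot\,|\,Q)$, all independently, and give each the weight $\mu(Q)/n_Q$. The resulting measure $\hat\mu_n$ is a \emph{stratified sample of mesh $\delta$}.
\end{definition}

There are at most $2n$ draws, and each has weight at most $1/n$.

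\begin{theorem}[Stratified sampling]\label{thm:main}
Let $n\ge2$.

\emph{(i)} Let $\mu\in\cP(B_R)$, let $\mathsf Y\subseteq B_R$ be compact, and let $\hat\mu_n$ be a stratified sample of mesh $\delta\in(0,R]$. Put
\[
L:=C_p(1+2R)^{p-1},\qquad N:=\mathcal N\Big(\mathsf Y,\frac{\veps}{4L}\Big),\qquad \Lambda:=d\log\Big(\frac{AnR}{\delta}+\frac{ALR}{\veps}\Big).
\]
Then, with an absolute constant $C$,
\begin{equation}\label{eq:main}
\E\sup_{\nu\in\cP(\mathsf Y)}|\cC(\hat\mu_n,\nu)-\cC(\mu,\nu)|\le CL\delta\,\min\Big\{1,\ \log(n)\sqrt{\frac{A\Lambda N}{n}}\Big\}.
\end{equation}

\emph{(ii)} Let $\mu,\nu$ satisfy Assumption \ref{as:tail}. Put $R_n:=(b\log n)^{1/\kappa}$, where $b=b(c_0,\kappa,p)$ is sufficiently large, and
\[
\bar\delta_n:=\delta_n(B_{R_n}\cap\spt\mu)\vee\delta_n(B_{R_n}\cap\spt\nu)\vee n^{-3/2}.
\]
Let $\hat\mu_n,\hat\nu_n$ be stratified samples of mesh $\bar\delta_n$ from $\mu(\cdot\,|\,B_{R_n})$ and $\nu(\cdot\,|\,B_{R_n})$. Then
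\[
\E|\cC(\hat\mu_n,\hat\nu_n)-\cC(\mu,\nu)|\le C(1+\log n)^C\,\frac{\bar\delta_n}{\sqrt n},
\]
where $C$ depends on $d,\veps,c_0,\kappa,p,C_p,A$. Moreover, $\bar\delta_n\le CR_nn^{-1/d}$.
\end{theorem}

The idea of the proof is as follows. By duality, the error is bounded by the supremum of $|\int F\,d(\hat\mu_n-\mu)|$ over a class of potentials $F$. A stratified sample only sees the increments of $F$ within cells. We show that these increments, divided by the mesh, still form a class of nearly parametric complexity. The reason is that replacing $\nu$ by $m$ random atoms changes each difference quotient of $F$ by $O(m^{-1/2})$. This uses only the monotonicity of $\psi'$, so the dual problem need not be strongly concave and its solutions need not be unique.

The next theorem shows that \eqref{eq:main} is optimal up to logarithms among rules that, like Definition \ref{def:strat}, do not depend on the cost.

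\begin{theorem}[Sharpness]\label{thm:sharp}
\emph{(i)} Let $\mu\in\cP(B_1)$ be upper $k$-regular. There is $R_d\ge1$, depending only on $d$, such that for every $n$ there are two $1$-Lipschitz profiles with the following property. For all $\varphi$ and $\veps$, every $\mu'\in\cP_n$ satisfies
\[
\Delta_{R_d}(\mu',\mu)\gtrsim n^{-1/2-1/k}
\]
for one of the two profiles. The constant depends on $d,k,K$.

\emph{(ii)} Consider EOT. For all $n\ge2$ and $\veps\in(0,1]$ there are $\mu\in\cP(B_1)$ and four $2$-Lipschitz profiles such that every $\mu'\in\cP_n$ supported in $\spt\mu$ satisfies
\[
\Delta_1(\mu',\mu)\gtrsim(\log n)^{-(d+1)/2}\,n^{-1/d}\min\{1,(n\veps^d)^{-1/2}\}
\]
for one of the four profiles. The constant depends on $d$.
\end{theorem}

Particular costs allow faster rates, and then the divergence matters. We begin with smooth $\psi$.

\begin{theorem}[Power costs]\label{thm:power}
Let $c(x,y)=|x-y|^p$ with $p\ge1$, let $\mu\in\cP(B_1)$ and $R\ge2$.

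\emph{(i)} Suppose that $\psi\in C^r(\R)$ for an integer $r>d+p$, and that $\psi''>0$ wherever $\psi'>0$. For every $n$ there is a probability measure $\mu'$ on at most $Cn$ points of $\spt\mu$ such that
\[
\Delta_R(\mu',\mu)\le C\,\frac{\delta_n(\spt\mu)^p}{n}.
\]
If $p$ is an even integer, then also $\Delta_R(\mu',\mu)\le C\delta_n(\spt\mu)^r$. Here $C$ depends on $d,p,r,R,\veps,\varphi$.

\emph{(ii)} If $p$ is not an even integer and $\mu$ is upper $k$-regular, then $\Delta_R(\mu',\mu)\gtrsim n^{-1-p/k}$ for every $\mu'\in\cP_n$. The constant depends on $d,p,k,K$.
\end{theorem}

Part (i) covers EOT, and Tsallis divergences with $\beta>\lfloor d+p\rfloor+1$. For these divergences, $k$-regular $\mu$ and $p$ not even, the two parts give
\[
\inf_{\mu'\in\cP_n}\Delta_R(\mu',\mu)\asymp n^{-1-p/k}.
\]
For QOT the rate is limited by the divergence itself, even though the cost is a polynomial.

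\begin{theorem}[Quadratic regularization]\label{thm:qot}
Consider QOT with $c(x,y)=|x-y|^2$. Let $\mu\in\cP(B_1)$ have a density with values in $[1/K,K]$ on $B_1$. There is $C_0=C_0(d,K)$ such that for $R\ge1\vee C_0\veps$ and all $n$,
\[
\inf_{\hat\mu}\ \sup_{\nu\in\cP(B_R)}\Big(\E|\cC(\hat\mu,\nu)-\cC(\mu,\nu)|^2\Big)^{1/2}\asymp n^{-\frac12-\frac5{2d}}.
\]
The infimum is over all random elements $\hat\mu$ of $\cP_n$, and the constants depend on $d,K,R,\veps$. The upper bound holds for every $R\ge1$.
\end{theorem}

\textbf{Structure of the article.} After discussing these results, we collect preliminaries in Section \ref{sec:prelim}. Section \ref{sec:incr} contains the estimate on increments, and Section \ref{sec:main} proves Theorems \ref{thm:main} and \ref{thm:sharp}. Sections \ref{sec:power} and \ref{sec:qot} prove Theorems \ref{thm:power} and \ref{thm:qot}. The proofs of the lemmas are in Section \ref{sec:aux}.

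\subsection{Examples and discussion}

Our rules need access to $\mu$, so they do not contradict statistical lower bounds. If only data are available, Theorems \ref{thm:main}(i) and \ref{thm:power}(i) can be applied to the empirical measures.

\begin{corollary}[Compression of data]\label{cor:data}
Let $\mu,\nu\in\cP(B_1)$ satisfy $\delta_n(\spt\mu)\vee\delta_n(\spt\nu)=O(n^{-1/k})$, and fix $c,\varphi,\veps$. From $M$ independent observations of each marginal one can select weighted subsets $\mu',\nu'$ of size $M^{k/(k+2)}(\log M)^{O(1)}$ such that
\[
\E|\cC(\mu',\nu')-\cC(\mu,\nu)|=O(M^{-1/2}).
\]
For EOT with cost $|x-y|^p$, $p\ge1$, size $O(M^{k/(2k+2p)})$ suffices.
\end{corollary}

\begin{proof}
The full empirical measures have error $O(M^{-1/2})$ by \cite[Corollary 3.2 and Proposition 3.3]{GNS}. Their supports lie in those of $\mu$ and $\nu$. Conditionally on the data, replace them one at a time using Theorem \ref{thm:main}(i) or Theorem \ref{thm:power}(i).
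\end{proof}

In the second case the entire cost matrix of the compressed problem has $o(M)$ entries, in every dimension.

\begin{example}[Small regularization]
Consider EOT with cost $|x-y|$ on $[0,1]^d$, where $d\ge3$ and $n^{-1/d}\le\veps\le1$. Up to logarithms, the minimax error from independent samples is $\veps\,(n\veps^d)^{-1/2}$ by \cite[Theorem 1.1]{LOW}. By \eqref{eq:main}, stratification replaces the leading factor $\veps$ by $n^{-1/d}$.
\end{example}

\begin{remark}
Our exponents involve the dimension of the marginal being discretized. They cannot involve the smaller of the two dimensions, as the constants in \cite{Str,HW} do, because Theorem \ref{thm:sharp}(i) is proved with Dirac masses as second marginals.

In Theorem \ref{thm:qot} the supremum over $\nu$ is outside the expectation. For the uniform error $\Delta_R$ of QOT, our results place the optimal exponent between $1/2+1/d$ and $1/2+5/(2d)$, but do not determine it.
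\end{remark}

\section{Preliminary results}\label{sec:prelim}

\subsection{Regularized optimal transport}

We quote the following duality result.

\begin{lemma}[{\cite[Proposition 2.3]{GNS}}]\label{lem:dual}
Let $\mu\in\cP(\mathsf X)$ and $\nu\in\cP(\mathsf Y)$ with $\mathsf X,\mathsf Y$ compact, and let $c$ be $L$-Lipschitz in each variable on $\mathsf X\times\mathsf Y$. Then $\cC(\mu,\nu)$ is the maximum, over bounded measurable $f,g$, of
\[
\Phi_{\mu,\nu}(f,g):=\int f\,d\mu+\int g\,d\nu-\veps\iint\psi\Big(\frac{f(x)+g(y)-c(x,y)}{\veps}\Big)\,d\mu\,d\nu.
\]
There are $L$-Lipschitz maximizers for which $\psi'((f(x)+g(y)-c(x,y))/\veps)$ has $\nu$-integral one for every $x\in\mathsf X$, and $\mu$-integral one for every $y\in\mathsf Y$.
\end{lemma}

For a nonzero finite positive measure $\rho$ and a bounded measurable function $w$, define
\[
T_\rho(w):=\sup_{t\in\R}\Big\{t-\veps\int\psi\Big(\frac{t-w}{\veps}\Big)\,d\rho\Big\}.
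\]
Since $\varphi$ is finite on $[0,\infty)$, the continuous nondecreasing function $\psi'$ has limits $0$ and $\infty$. Hence the maximizers are the roots of $\int\psi'((t-w)/\veps)\,d\rho=1$. With the smallest root $t$, put
\[
q_{\rho,w}:=\psi'((t-w)/\veps).
\]
For $\rho=0$ we set $T_0:=0$ and $q_{0,w}:=0$.

\begin{lemma}\label{lem:T}
For $\rho\neq0$ we have
\begin{equation}\label{eq:super}
T_\rho(w')\le T_\rho(w)+\int(w'-w)\,q_{\rho,w}\,d\rho.
\end{equation}
In particular, $T_\rho$ is concave and $1$-Lipschitz in the supremum norm. Moreover, for every finite positive measure $\rho$, probability measure $\nu$ and bounded $b$,
\begin{gather}
T_\rho(w+b)-T_\rho(w)=\int_0^1\!\!\int b\,q_{\rho,w+sb}\,d\rho\,ds,\label{eq:incr}\\
\Big|\int b\,q_{\nu,w}\,d\nu-\int b\,q_{\rho,w}\,d\rho\Big|\le\Big|\int b\,q_{\nu,w}\,d(\nu-\rho)\Big|+\|b\|_\infty\Big|\int q_{\nu,w}\,d(\nu-\rho)\Big|.\label{eq:compare}
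\end{gather}
\end{lemma}

We call $F_{\nu,g}(x):=T_\nu(c(x,\cdot)-g)$ a \emph{potential}. Maximizing over $f(x)$ pointwise in Lemma \ref{lem:dual} gives
\begin{equation}\label{eq:semi}
\cC(\mu,\nu)=\max_g\Big\{\int g\,d\nu+\int F_{\nu,g}\,d\mu\Big\}.
\end{equation}
The maximum is over bounded $g$ and is attained at an $L$-Lipschitz function. Therefore, for $\mu,\mu'\in\cP(\mathsf X)$,
\begin{equation}\label{eq:reduce}
|\cC(\mu',\nu)-\cC(\mu,\nu)|\le\sup_{g\ L\text{-Lipschitz}}\Big|\int F_{\nu,g}\,d(\mu'-\mu)\Big|.
\end{equation}

\subsection{Measures with few atoms}

The first lemma is an unbiased form of Tchakaloff's theorem.

\begin{lemma}\label{lem:cub}
Let $\rho$ be a compactly supported probability measure on $\R^d$ and let $r\ge1$ be an integer. There is a random probability measure $\hat\rho$ on at most $\binom{d+r-1}{d}$ points of $\spt\rho$ such that $\E\hat\rho=\rho$, and $\int P\,d\hat\rho=\int P\,d\rho$ for all polynomials $P$ of degree less than $r$.
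\end{lemma}

For a finite signed measure $\sigma$ with Fourier transform $\widehat\sigma(\xi):=\int e^{-i\xi\cdot x}\,d\sigma$, put
\begin{equation}\label{eq:energy}
I_\lambda(\sigma):=\iint e^{-\lambda^2|x-x'|^2/2}\,d\sigma\,d\sigma=\frac{1}{(2\pi)^{d/2}\lambda^d}\int e^{-|\xi|^2/(2\lambda^2)}|\widehat\sigma(\xi)|^2\,d\xi.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $\mu\in\cP(B_1)$ be upper $k$-regular, and let $\lambda:=C_1n^{1/k}$ with $C_1=C_1(k,K)\ge1$ sufficiently large. Every positive measure $\mu'$ on at most $n$ points, of total mass at least $1/2$, satisfies
\[
I_\lambda(\mu'-\mu)\ge\frac1{16n},\qquad I_\lambda(\mu'+\mu)\le9I_\lambda(\mu'-\mu).
\]
\end{lemma}

\section{Bounding the increments of the potentials}\label{sec:incr}

We work in the setting of Theorem \ref{thm:main}(i), where $c$ is $L$-Lipschitz in each variable on $B_R\times B_R$. Adding a constant to $g$ changes $F_{\nu,g}$ by a constant. So in \eqref{eq:reduce} it suffices to consider
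\[
\cF:=\{F_{\nu,g}:\ \nu\in\cP(\mathsf Y),\ g\text{ is $L$-Lipschitz on }\mathsf Y,\ |g|\le2LR\}.
\]
Let $J$ be the least integer with $2^J\ge2(1+A)^{\lceil4LR/\veps\rceil}$, and put $\Omega:=\{2^{-J},2^{-J+1},\dots,1\}$. The first lemma gives weights for importance sampling from $\nu$.

\begin{lemma}\label{lem:weight}
For every $\nu\in\cP(\mathsf Y)$ there is a Borel function $\omega:\mathsf Y\to\Omega$ such that $\int\omega^{-1}d\nu\le2$, and $\omega\,q_{\nu,w}\le4AN$ for every $2L$-Lipschitz $w$.
\end{lemma}

Let $\cF_m$ be the class of functions
\begin{equation}\label{eq:Fm}
x\mapsto\sup_t\Big\{t-\frac{2\veps}{m}\sum_{j=1}^m\omega_j\,\psi\Big(\frac{t+g_j-c(x,y_j)}{\veps}\Big)\Big\}
\end{equation}
with $y_j\in B_R$, $|g_j|\le2LR$ and $\omega_j\in\Omega\cup\{0\}$. We read \eqref{eq:Fm} as zero if all $\omega_j$ vanish. The gain over independent sampling comes from the factor $|x-x'|^2$ in the next lemma.

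\begin{lemma}\label{lem:sparse}
For every $F\in\cF$ and $m\ge1$ there is a random $F_m\in\cF_m$ such that, for all $x,x'\in B_R$,
\[
\E\big|\big(F(x)-F(x')\big)-\big(F_m(x)-F_m(x')\big)\big|^2\le\frac{32AN}{m}\,L^2|x-x'|^2.
\]
\end{lemma}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sharp}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: Symmetrization.} By \eqref{eq:reduce}, we have to bound the mean of $Z:=\sup_{F\in\cF}|\int F\,d(\hat\mu_n-\mu)|$. Each $F$ is $L$-Lipschitz, and $\hat\mu_n$ and $\mu$ give the same mass to each cell. Hence $Z\le2L\delta$, which is the first bound in \eqref{eq:main}.

Write $\hat\mu_n=\sum_ia_i\delta_{X_i}$, so that $\sum_ia_i^2\le1/n$. Let $(X_i')$ be an independent copy of $(X_i)$ and let $\xi=(\xi_i)$ be independent uniform signs. Since $\E\hat\mu_n=\mu$,
\[
\E Z\le\E\sup_{F\in\cF}|\langle\xi,v(F)\rangle|,\qquad v(F):=\big(a_i(F(X_i)-F(X_i'))\big)_i.
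\]
We condition on all $X_i,X_i'$. As $|X_i-X_i'|\le2\delta$, we have $|v(F)|\le D:=2L\delta/\sqrt n$.

\emph{Step 2: Nets.} Let $m\le2n$ and $F\in\cF$. By Lemma \ref{lem:sparse}, some $F_m\in\cF_m$ satisfies $|v(F)-v(F_m)|^2\le32AND^2/m$.

Put $\eta:=\delta/\sqrt n$. Round each $y_j$ in \eqref{eq:Fm} to an $\eta$-net of $B_R$, and each $g_j$ to an $L\eta$-net of $[-2LR,2LR]$. By Lemma \ref{lem:T}, applied on the index set $\{1,\dots,m\}$, this changes $F_m$ by at most $2L\eta$. It therefore changes $v(F_m)$ by at most $2D/\sqrt n$. Each triple $(y_j,g_j,\omega_j)$ now has at most
\[
(3R/\eta)^d\,(5R/\eta)\,(J+2)\le e^{C\Lambda}
\]
possible values. Consequently, for $0\le j\le j_*:=\lceil\log_2n\rceil$ there is a set $V_j$ with $\log|V_j|\le C\Lambda2^j$ such that every $v(F)$ lies within
\[
r_j:=9D\sqrt{AN2^{-j}}
\]
of a point $v_j(F)\in V_j$.

\emph{Step 3: Chaining.} Write $v=v_0+\sum_{j=1}^{j_*}(v_j-v_{j-1})+(v-v_{j_*})$. For $M$ vectors of length at most $r$, the expected maximum of $|\langle\xi,\cdot\rangle|$ is at most $r\sqrt{2\log(2M)}$. We have $|v_0|\le2r_0$ and $|v_j-v_{j-1}|\le3r_j$, and the latter difference takes at most $|V_j||V_{j-1}|$ values. So each of the first $j_*+1$ terms contributes at most $CD\sqrt{A\Lambda N}$. By Cauchy--Schwarz, the last term contributes at most $\sqrt{2n}\,r_{j_*}\le CD\sqrt{AN}$. This proves (i).

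\emph{Step 4: Tails.} As in \cite{HW}, we truncate and use the stability argument of \cite{EN}. Let $\tilde\mu,\tilde\nu$ be the conditional laws on $B_{R_n}$. By Cauchy--Schwarz and Assumption \ref{as:tail}, for $b$ large we have $R_n\ge1$ and $\int_{B_{R_n}^c}|x|^p\,d\mu\le n^{-2p}$. Moving only the mass outside $B_{R_n}$ shows that the $p$-Wasserstein distance satisfies $W_p(\mu,\tilde\mu)\le2n^{-2}$. The same holds for $\nu$.

Given a coupling of $\mu,\nu$, apply the $W_p$-optimal kernels independently to its two coordinates. The result couples $\tilde\mu,\tilde\nu$. The same operation maps $\mu\otimes\nu$ to $\tilde\mu\otimes\tilde\nu$, so the divergence does not increase, by Jensen's inequality. By Assumption \ref{as:cost} and H\"older's inequality, the transport cost changes by at most $C(W_p(\mu,\tilde\mu)+W_p(\nu,\tilde\nu))$. Arguing in both directions gives
\[
|\cC(\tilde\mu,\tilde\nu)-\cC(\mu,\nu)|\le Cn^{-2}\le C\bar\delta_n/\sqrt n.
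\]
Now pass from $(\hat\mu_n,\hat\nu_n)$ to $(\tilde\mu,\hat\nu_n)$ and then to $(\tilde\mu,\tilde\nu)$, applying (i) twice with $\mathsf Y=B_{R_n}$. The quantities $L,N,\Lambda$ are at most $C(1+\log n)^C$. Finally, $\delta_n(B_{R_n})\le CR_nn^{-1/d}$. This proves (ii).
\end{proof}

For the lower bounds we use a Gaussian with complex variance.

\begin{lemma}\label{lem:chirp}
In the setting of Lemma \ref{lem:energy}, suppose that $\mu'$ is supported in $B_1$. Put $a:=1-i\sqrt{\lambda^2-1}$ and
\[
U(y):=\int e^{-a|x-y|^2}\,d(\mu'-\mu)(x).
\]
Then $\max_{|y|\le R_d}|U(y)|\gtrsim n^{-1/2}$, where $R_d$ and the constant depend only on $d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Take $\lambda$ and $a$ as in Lemma \ref{lem:chirp}, and put
\begin{equation}\label{eq:profiles}
h_1(t):=\lambda^{-1}\operatorname{Re}e^{-at^2},\qquad h_2(t):=\lambda^{-1}\operatorname{Im}e^{-at^2}.
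\end{equation}
Since $|a|=\lambda$, we have $|h_j'(t)|\le2te^{-t^2}\le1$. The only coupling with a Dirac mass is the product measure, so
\begin{equation}\label{eq:dirac}
\cC(\mu',\delta_y)-\cC(\mu,\delta_y)=\int c(x,y)\,d(\mu'-\mu)(x).
\end{equation}
For the two profiles, this is the real and the imaginary part of $U(y)/\lambda$. Lemma \ref{lem:chirp} gives the claim.

(ii) We place many small copies of this example side by side. Let $C_2,C_3$ be large constants depending on $d$, and put
\[
S:=C_2\sqrt{\log n}\ge2\vee R_d,\qquad M:=1\vee\big\lfloor n\wedge(C_3\veps\log n)^{-d}\big\rfloor,\qquad m:=\lceil2n/M\rceil.
\]
Define $\eta$ by $S\eta=c_dM^{-1/d}$. Here $c_d\le1/2$ is so small that $B_{1/2}$ contains points $z_1,\dots,z_M$ at mutual distances at least $8S\eta$. Let $\mu$ be uniform on the union of the balls $O_j:=B_\eta(z_j)$. Take $h_1,h_2$ from \eqref{eq:profiles}, for the uniform measure on $B_1$ and $m$ atoms. The four profiles are
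\[
t\mapsto(t-2S\eta)_+\pm\eta h_l(t/\eta),\qquad l=1,2.
\]

Let $\nu=M^{-1}\sum_j\delta_{y_j}$ with $y_j\in B_{S\eta}(z_j)$, and let $g(y_j)=g_j\in[0,S\eta]$. For $x\in O_j$ and $i\neq j$ we have $c(x,y_i)-g_i\ge c(x,y_j)-g_j+S\eta$. For EOT, $T_\nu(w)=-\veps\log\int e^{-w/\veps}d\nu$. Hence, on $O_j$,
\[
F_{\nu,g}(x)\ge c(x,y_j)-g_j+\veps\log M-\veps(M-1)e^{-S\eta/\veps}.
\]
We bound $\cC(\mu',\nu)$ below by \eqref{eq:semi}. We bound $\cC(\mu,\nu)$ above by sending $O_j$ to $y_j$, which has relative entropy $\log M$. This gives
\begin{equation}\label{eq:copies}
\begin{split}
\cC(\mu',\nu)-\cC(\mu,\nu)\ge{}&\sum_{j=1}^M\Big[\int_{O_j}c(\cdot,y_j)\,d(\mu'-\mu)+g_j\Big(\frac1M-\mu'(O_j)\Big)\Big]\\
&-\veps(M-1)e^{-S\eta/\veps}.
\end{split}
\end{equation}

As a default, take $g_j=0$ and $|y_j-z_j|=S\eta$. The integrals with such $y_j$ add up to at most $2e^{-(S-1)^2}$ in absolute value. At least $M/2$ of the balls contain at most $m$ atoms of $\mu'$, and for each of these there are two cases.

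If $\mu'(O_j)<1/(2M)$, then the choice $g_j=S\eta$ gains at least $S\eta/(2M)$, for every profile. Otherwise, apply Lemma \ref{lem:chirp} to $M\mu'|_{O_j}$, rescaled to the unit ball. For one of the four profiles and a suitable $y_j$, the $j$th integral is then $\gtrsim\eta M^{-1}m^{-1/2-1/d}$.

Some profile therefore gains this amount on at least $M/8$ balls, and we keep the default on the others. The total gain is
\[
\gtrsim\eta\,m^{-1/2-1/d}\asymp S^{-1}n^{-1/d}\sqrt{M/n}\ge S^{-1}n^{-3/2},
\]
with constants independent of $C_2,C_3$. If $M\ge2$, then $S\eta/\veps\ge c_dC_3\log n$. Choosing first $C_2$ and then $C_3$ large makes the two exponential losses together smaller than half the gain. Since $M\gtrsim(\log n)^{-d}(n\wedge\veps^{-d})$, the claim follows from \eqref{eq:copies}.
\end{proof}

\section{Proof of Theorem \ref{thm:power}}\label{sec:power}

A potential may have a singularity near every point of $\spt\nu$. The first lemma says that all of them together are no worse than the single singularity of $|x|^p$.

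\begin{lemma}\label{lem:besov}
In the setting of Theorem \ref{thm:power}(i), let $F=F_{\nu,g}$, where $\nu\in\cP(B_R)$ and $g$ is $p(2R)^{p-1}$-Lipschitz. For $\ell\le1$,
\[
\sum_{Q\in\cD_\ell}E_r(F,Q)\lesssim\ell^p.
\]
If $p$ is an even integer, then $E_r(F,Q)\lesssim\ell^r$ for each $Q\in\cD_\ell$.
\end{lemma}

\begin{lemma}\label{lem:inverse}
Let $p\ge1$ not be an even integer, and let $\zeta\in C_c^\infty(\R^d)$. There is a function $H$ with $|H(z)|\le C(d,p,\zeta)(1+|z|)^{-2d-p}$ such that $\zeta(x)=\int|x-z|^pH(z)\,dz$ for all $x$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:power}]
(i) Put $\delta:=\delta_n(\spt\mu)\le1$. If $\delta=0$, take $\mu'=\mu$. Otherwise let $\ell_0\in[\delta,2\delta)$ be a power of two, so that $\ell_0\le1$. At most $3^dn$ cubes of $\cD_{\ell_0}$ meet $\spt\mu$. Starting from these, split a cube $Q$ of side $2^{-j}\ell_0$ into its $2^d$ children whenever $\mu(Q)>2^{jp/2}/n$. At most $n2^{-jp/2}$ cubes of generation $j$ are split. The procedure therefore stops with $O(n)$ cubes.

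On each final cube of positive mass, replace $\mu(\cdot\,|\,Q)$ by any realization of the measure in Lemma \ref{lem:cub}. Call the result $\mu'$. For $F$ as in Lemma \ref{lem:besov},
\[
\Big|\int F\,d(\mu'-\mu)\Big|\le2\sum_Q\mu(Q)E_r(F,Q)\lesssim\sum_{j\ge0}\frac{2^{jp/2}}{n}(2^{-j}\ell_0)^p\lesssim\frac{\delta^p}{n}.
\]
For even $p$ the first sum is also $O(\delta^r)$. Now apply \eqref{eq:reduce}.

(ii) Put $\sigma:=\mu'-\mu$ and $U(y):=\int|x-y|^p\,d\sigma(x)$. By \eqref{eq:dirac}, $|U|\le\Delta_R(\mu',\mu)$ on $B_2$. Fix a smooth $\zeta$ supported in $B_1$ with $0\le\zeta\le1$ and $\zeta(0)=1$. Let $x_0$ be an atom of $\mu'$ of mass at least $1/n$. For $t\in(0,1]$, Lemma \ref{lem:inverse} gives
\[
\frac1n-Kt^k\le\int\zeta\Big(\frac{x-x_0}{t}\Big)\,d\sigma(x)=t^{-p}\int U(x_0+tz)H(z)\,dz.
\]
The region $|z|\le1/t$ contributes at most $Ct^{-p}\Delta_R(\mu',\mu)$. On its complement $|U(x_0+tz)|\le(3t|z|)^p$, so the contribution is at most $C\int_{|z|>1/t}|z|^{-2d}dz\le Ct^d\le Ct^k$. Taking $t^k$ to be a sufficiently small multiple of $1/n$ yields
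\[
\Delta_R(\mu',\mu)\gtrsim t^p/n\asymp n^{-1-p/k}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:qot}}\label{sec:qot}

In this section $\psi(t)=(t_+^2+1)/2$ and $c(x,y)=|x-y|^2$.

\subsection{The upper bound}

Fix $\nu\in\cP(B_R)$ and take $f,g$ from Lemma \ref{lem:dual}, with $\mathsf X=B_1$ and $\mathsf Y=B_R$. Put
\[
u_y(x):=\frac{f(x)+g(y)-|x-y|^2}{\veps},\qquad q_y:=(u_y)_+,\qquad F:=F_{\nu,g}.
\]
The equation $\int q_y(x)\,d\nu(y)=1$ determines $f(x)$ uniquely, and we use it to extend $f$ to $\R^d$. The constants in the next two lemmas do not depend on $\nu$.

\begin{lemma}\label{lem:qreg}
For $\ell\le1$ and $y\in B_R$,
\[
\sum_{Q\in\cD_\ell}E_2(q_y,Q)\lesssim\ell^{2-d},\qquad\sum_{Q\in\cD_\ell}E_2(q_y,Q)^2\lesssim\ell^{3-d},\qquad\sum_{Q\in\cD_\ell}E_3(F,Q)^2\lesssim\ell^{5-d}.
\]
\end{lemma}

\begin{lemma}\label{lem:qlin}
Let $\hat\mu=\sum_{Q\in\cD_\ell}\mu(Q)\rho_Q$ with $\rho_Q\in\cP(\overline Q\cap B_1)$, and put $\sigma:=\hat\mu-\mu$. If $\ell$ is smaller than a constant, then
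\[
0\le\cC(\hat\mu,\nu)-\cC(\mu,\nu)-\int F\,d\sigma\lesssim\int\Big(\int q_y\,d\sigma\Big)^2d\nu(y).
\]
\end{lemma}

\begin{proof}[Proof of the upper bound]
Since $0\le\cC\le(1+R)^2$, we may assume that $n$ is large. Choose the $\rho_Q$ independently by applying Lemma \ref{lem:cub} to $\mu(\cdot\,|\,Q)$ with $r=3$. For a suitable $\ell\asymp n^{-1/d}$ we have $\hat\mu\in\cP_n$, and the law of $\hat\mu$ does not depend on $\nu$.

For continuous $v$, the integral $\int v\,d\sigma$ is a sum over $Q$ of independent centered terms, bounded by $2\mu(Q)E_3(v,Q)\lesssim\ell^dE_3(v,Q)$. As $E_3\le E_2$, Lemma \ref{lem:qreg} gives
\[
\E\Big(\int F\,d\sigma\Big)^2\lesssim\ell^{d+5},\qquad\E\Big(\int q_y\,d\sigma\Big)^2\lesssim\ell^{d+3},\qquad\Big|\int q_y\,d\sigma\Big|\lesssim\ell^2.
\]
The last two bounds imply $\E(\int q_y\,d\sigma)^4\lesssim\ell^{d+7}$. By Lemma \ref{lem:qlin} and Jensen's inequality, the mean square error is $\lesssim\ell^{d+5}\asymp n^{-1-5/d}$.
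\end{proof}

\subsection{The lower bound}

We show that the values of QOT against two-point measures control the integrals of all ridge functions $(\theta\cdot x-a)_+^2$.

\begin{proof}[Proof of the lower bound]
Fix $\mu'\in\cP_n$. Put $\sigma:=\mu'-\mu$ and $\mathrm{err}(\nu):=\cC(\mu',\nu)-\cC(\mu,\nu)$. For a unit vector $\theta$ and $\rho\in\{\mu,\mu'\}$, define
\[
G_\rho(a):=\frac12\int(\theta\cdot x-a)_+^2\,d\rho,\qquad z_\rho(a):=\int(\theta\cdot x-a)_+\,d\rho,\qquad\Gamma_\rho(z):=\min_a\{az+G_\rho(a)\}.
\]
For $z>0$ the minimizer $a_\rho(z)$ is the unique solution of $z_\rho(a)=z$, and $\Gamma_\rho'=a_\rho$. Put
\[
G_\theta:=G_{\mu'}-G_\mu,\qquad e_\theta:=\Gamma_{\mu'}-\Gamma_\mu.
\]
Choose $z_0=z_0(d,K)\in(0,1/4]$ such that $z_\mu(0)\ge4z_0$ for all $\theta$.

\emph{Step 1: Two-point marginals.} For $z\in[z_0,3]$ put
\[
s:=\frac z5,\qquad\gamma:=\frac{\veps}{s(1-s)},\qquad\nu_{\theta,z}:=(1-s)\delta_0+s\,\delta_{\gamma\theta/10}.
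\]
This measure lies in $\cP(B_R)$ if $R\ge2\veps/z_0$, which defines $C_0$. A coupling of $\rho$ and $\nu_{\theta,z}$ sends $x$ to the second atom with probability $v(x)/5$, where $0\le v\le5$ and $\int v\,d\rho=z$. Its divergence is $\int(v/5-s)^2d\rho/(2s(1-s))$. Its total cost is therefore
\[
\int|x|^2\,d\rho+\frac{\gamma}{25}\int\Big(\frac{v^2}{2}-v\,\theta\cdot x\Big)\,d\rho+\frac{s\gamma^2}{100}-\frac{\gamma s^2}{2}.
\]
Among all $v\ge0$ with mean $z$, the second integral is minimized by $v=(\theta\cdot x-a_\rho(z))_+$, with value $-\Gamma_\rho(z)$. Since $z_\rho(-4)\ge3$, we have $a_\rho(z)\ge-4$, so this minimizer satisfies $v\le5$. Consequently
\begin{equation}\label{eq:two}
\frac{\gamma}{25}\,e_\theta(z)=\mathrm{err}(\delta_0)-\mathrm{err}(\nu_{\theta,z}),\qquad\text{where }\gamma\ge4\veps.
\end{equation}

\emph{Step 2: Inverting the Legendre transform.} We claim that for every $\theta$,
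\begin{equation}\label{eq:legendre}
\int_{-2}^0G_\theta(a)^2\,da\lesssim\int_{z_0}^3e_\theta(z)^2\,dz.
\end{equation}
Inserting the minimizer for one measure into the definition of $\Gamma$ for the other gives
\[
e_\theta(z_\mu(a))\le G_\theta(a)\le e_\theta(z_{\mu'}(a)).
\]
Suppose first that $z_{\mu'}(0)\ge z_0$. Then both maps $z_\rho$ send $[-2,0]$ into $[z_0,3]$, and on this interval $|z_\rho'(a)|=\rho(\theta\cdot x>a)\ge z_\rho(0)\ge z_0$ almost everywhere. A change of variables proves \eqref{eq:legendre}.

Suppose next that $z_{\mu'}(0)<z_0$, and let $z\in[z_0,2z_0]$. Then $a_{\mu'}(z)<0$. Also $a_\mu(z)\ge2z_0$, because $z_\mu$ is nonincreasing and $1$-Lipschitz. Hence $e_\theta'\le-2z_0$ on $[z_0,2z_0]$, and the integral on the right of \eqref{eq:legendre} is at least $z_0^5/3$. The left side is bounded, so \eqref{eq:legendre} holds again.

\emph{Step 3: Fourier analysis.} The function $P_\theta(a):=\frac12\int(\theta\cdot x-a)^2d\sigma$ is affine and equals $G_\theta$ on $[-2,-1]$. Moreover $G_\theta(a)=P_\theta(a)-G_{-\theta}(-a)$. Thus, integrating over the unit sphere,
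\begin{equation}\label{eq:extend}
\int\!\!\int_{-2}^2G_\theta^2\,da\,d\theta\lesssim\int\!\!\int_{-2}^0G_\theta^2\,da\,d\theta.
\end{equation}
The image $\sigma_\theta$ of $\sigma$ under $x\mapsto\theta\cdot x$ is supported in $[-1,1]$ and equals $-G_\theta'''$ as a distribution. Let $\chi\in C_c^\infty(-2,2)$ be one on $[-1,1]$. Then $\int\zeta\,d\sigma_\theta=\int G_\theta\,(\chi\zeta)'''\,da$ for all test functions $\zeta$. Hence $\|\sigma_\theta\|_{H^{-3}(\R)}\lesssim\|G_\theta\|_{L^2(-2,2)}$.

Take $\lambda\asymp n^{1/d}$ from Lemma \ref{lem:energy}. By polar coordinates and \eqref{eq:energy},
\begin{align*}
\int\|\sigma_\theta\|_{H^{-3}}^2\,d\theta&\asymp\int(1+|\xi|^2)^{-3}|\xi|^{1-d}|\widehat\sigma(\xi)|^2\,d\xi\\
&\gtrsim\lambda^{-d-5}\int e^{-|\xi|^2/(2\lambda^2)}|\widehat\sigma(\xi)|^2\,d\xi\asymp\lambda^{-5}I_\lambda(\sigma)\gtrsim n^{-1-5/d}.
\end{align*}
Combining this with \eqref{eq:two}, \eqref{eq:legendre} and \eqref{eq:extend}, we obtain
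\[
\mathrm{err}(\delta_0)^2+\int\!\!\int_{z_0}^3\mathrm{err}(\nu_{\theta,z})^2\,dz\,d\theta\gtrsim n^{-1-5/d}.
\]
This holds for every $\mu'\in\cP_n$, and the measures $\nu_{\theta,z}$ do not depend on $\mu'$. For random $\mu'$, taking expectations completes the proof.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}

\subsection{Remaining proofs from Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Let $t$ be the root defining $q=q_{\rho,w}$. For every $t'$, convexity of $\psi$ gives
\[
\veps\psi\Big(\frac{t'-w'}{\veps}\Big)\ge\veps\psi\Big(\frac{t-w}{\veps}\Big)+q\,(t'-t-w'+w).
\]
Integrating and using $\int q\,d\rho=1$ proves \eqref{eq:super}. The concave Lipschitz function $s\mapsto T_\rho(w+sb)$ is the integral of any selection of its supergradients, which gives \eqref{eq:incr}.

The functions $q_{\nu,w}$ and $q_{\rho,w}$ differ only in the value of $t$. Since $\psi'$ is monotone, their difference has constant sign. Hence, for $\rho\ne0$,
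\[
\int|q_{\nu,w}-q_{\rho,w}|\,d\rho=\Big|\int q_{\nu,w}\,d\rho-1\Big|=\Big|\int q_{\nu,w}\,d(\nu-\rho)\Big|.
\]
The triangle inequality now gives \eqref{eq:compare}. For $\rho=0$, both \eqref{eq:incr} and \eqref{eq:compare} are trivial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cub}]
Let $\mathcal K$ be the set of probability measures on $\spt\rho$ with the same moments as $\rho$ of order less than $r$. It is convex, compact and metrizable. By Choquet's theorem, $\rho$ is the mean of a random extreme point of $\mathcal K$.

Suppose that $\pi\in\mathcal K$ charges more than $\binom{d+r-1}{d}$ disjoint sets. Then some nonzero simple function $v\in L^2(\pi)$ is orthogonal to all polynomials of degree less than $r$. Thus $(1\pm tv)\pi\in\mathcal K$ for small $t$, and $\pi$ is not extreme.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
The diagonal terms give $I_\lambda(\mu')\ge1/(4n)$. For $C_1$ large,
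\[
I_\lambda(\mu)\le\sup_x\int_0^\infty\mu(B_{s/\lambda}(x))\,se^{-s^2/2}\,ds\le C(k)K\lambda^{-k}\le\frac1{16n}.
\]
So $I_\lambda(\mu)^{1/2}\le\frac12I_\lambda(\mu')^{1/2}$. Both claims follow from the triangle inequality for the norm $I_\lambda^{1/2}$.
\end{proof}

\subsection{Remaining proofs from Sections \ref{sec:incr} and \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Write $q=q_{\nu,w}$. Some point satisfies $q\le1$, and $w$ has oscillation at most $4LR$. By \eqref{eq:growth}, $1+\psi'(t+1)\le(1+A)(1+\psi'(t))$. Iterating gives $q\le2^J$.

Partition $\mathsf Y$ into at most $N$ Borel cells of diameter at most $\veps/(2L)$. For $y,y'$ in the same cell $S$ we have $|w(y)-w(y')|\le\veps$, so $q(y)\le A(1+q(y'))$. If $\nu(S)>0$, averaging over $y'$ gives $q\le A(1+1/\nu(S))$ on $S$.

On $S$, let $\omega$ be the smallest element of $\Omega$ that is at least $1\wedge N\nu(S)$. Then
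\[
\int\omega^{-1}d\nu\le\sum_S\big(\nu(S)\vee N^{-1}\big)\le2.
\]
If $\omega=2^{-J}$, then $\omega q\le1$. Otherwise $\omega\le2(1\wedge N\nu(S))$, and $\omega q\le2A(1+N)\le4AN$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Let $F=F_{\nu,g}$ and take $\omega$ from Lemma \ref{lem:weight}. The measure $\nu/(2\omega)$ has mass at most one. Independently for $j\le m$, draw $y_j$ from it and put $\omega_j:=\omega(y_j)$. With the remaining probability, put $\omega_j:=0$ and take any $y_j\in\mathsf Y$. Define
\[
\rho:=\frac2m\sum_{j=1}^m\omega_j\delta_{y_j},\qquad F_m(x):=T_\rho(c(x,\cdot)-g).
\]
Then $F_m\in\cF_m$ and $\E\rho=\nu$. For $2L$-Lipschitz $w$ and bounded $b$,
\[
\E\Big|\int b\,q_{\nu,w}\,d(\nu-\rho)\Big|^2\le\frac2m\int\omega\,b^2q_{\nu,w}^2\,d\nu\le\frac{8AN}{m}\|b\|_\infty^2.
\]
Hence the left side of \eqref{eq:compare} has $L^2$ norm at most $\|b\|_\infty\sqrt{32AN/m}$.

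Take $b:=c(x,\cdot)-c(x',\cdot)$, so that $\|b\|_\infty\le L|x-x'|$. For $s\in[0,1]$ the function $w=c(x',\cdot)+sb-g$ is $2L$-Lipschitz. The claim follows from \eqref{eq:incr}, applied to both $\nu$ and $\rho$, and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chirp}]
Put $\sigma:=\mu'-\mu$. We have $a+\bar a=2$ and $a\bar a=\lambda^2$. Completing the square gives
\[
\int e^{-a|x-y|^2-\bar a|x'-y|^2}\,dy=(\pi/2)^{d/2}e^{-\lambda^2|x-x'|^2/2}.
\]
Therefore $\int|U|^2dy=(\pi/2)^{d/2}I_\lambda(\sigma)\gtrsim1/n$.

Inserting $|y|^2$ into this Gaussian integral multiplies it by $d/4+\sum_lz_l^2$, where $z=(ax+\bar ax')/2\in\mathbb C^d$. For $x,x'\in B_1$ we have $|z|^2\le1+\lambda^2|x-x'|^2/4$. So the new kernel has modulus at most $Ce^{-\lambda^2|x-x'|^2/4}$. By the Fourier formula in \eqref{eq:energy} and Lemma \ref{lem:energy},
\[
\int|y|^2|U|^2\,dy\le CI_{\lambda/\sqrt2}(\mu'+\mu)\le C2^{d/2}I_\lambda(\mu'+\mu)\le C'\int|U|^2\,dy,
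\]
where $C'$ depends only on $d$. By Markov's inequality, a ball $B_{R_d}$ carries half of $\int|U|^2dy$. The claim follows.
\end{proof}

\subsection{Remaining proofs from Section \ref{sec:power}}

\begin{proof}[Proof of Lemma \ref{lem:besov}]
\emph{Step 1: Uniform bounds.} Let $w$ have oscillation at most $C$, and write $q_{\nu,w}=\psi'(u)$ with $u=(t-w)/\veps$. Since $\psi'(u)$ has mean one and $\psi'$ equals one only at $t_0$, we have $|u-t_0|\le C/\veps$. Thus $\psi'(u),\dots,\psi^{(r)}(u)$ are bounded, and $\nu(\psi'(u)\ge1/2)\gtrsim1$. On this set $\psi''(u)\gtrsim1$ by compactness. Hence
\begin{equation}\label{eq:curv}
\int\psi''(u)\,d\nu\gtrsim1.
\end{equation}

\emph{Step 2: Removing the singularity.} Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1/2]$ and one on $[1,\infty)$. Put $c_\ell(x,y):=\chi(|x-y|/\ell)|x-y|^p$ and $F_\ell(x):=T_\nu(c_\ell(x,\cdot)-g)$. For $x$ in a cube of $\cD_\ell$, put
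\[
W(y):=(|x-y|+\ell)^{p/r-1},\qquad M:=\|W\|_{L^r(\nu)}.
\]
Applying \eqref{eq:super} in both directions and using Step 1,
\begin{equation}\label{eq:cut}
|F(x)-F_\ell(x)|\lesssim\ell^p\,\nu(B_\ell(x))\lesssim\ell^rM^r.
\end{equation}

\emph{Step 3: Derivatives.} Let $\partial$ be differentiation in $x$ along a unit vector. Since $|x-y|+\ell$ is bounded and $p\ge pj/r$,
\[
|\partial^jc_\ell|\lesssim(|x-y|+\ell)^{p-j}\lesssim W^j,\qquad1\le j\le r.
\]
Let $t(x)$ be the root for $F_\ell$, and put $u=(t(x)+g-c_\ell(x,\cdot))/\veps$. By \eqref{eq:curv} and the implicit function theorem, $t$ is $C^{r-1}$. We show by induction that $|\partial^jt|\lesssim M^j$ for $1\le j<r$.

Differentiate $\int\psi'(u)\,d\nu=1$ a total of $j$ times. By Fa\`a di Bruno's formula, $\int\psi''(u)\,\partial^ju\,d\nu$ is a linear combination of terms
\[
\int\psi^{(m+1)}(u)\prod_{i=1}^m\partial^{j_i}u\,d\nu,\qquad m\ge2,\quad j_i\ge1,\quad j_1+\dots+j_m=j.
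\]
By induction each term is $\lesssim\int(M+W)^jd\nu\lesssim M^j$. Since $\veps\,\partial^ju=\partial^jt-\partial^jc_\ell$, the bound on $\partial^jt$ follows from \eqref{eq:curv}.

Differentiating $\partial F_\ell=\int\psi'(u)\,\partial c_\ell\,d\nu$ another $r-1$ times now gives $|\partial^rF_\ell(x)|\lesssim M^r$. By Taylor's formula and \eqref{eq:cut},
\[
E_r(F,Q)\lesssim\ell^p\int\Big(1+\frac{|x_Q-y|}{\ell}\Big)^{p-r}d\nu(y).
\]
Because $r-p>d$, the sum of the integrands over $Q$ is bounded uniformly in $y$. This proves the first claim. For even $p$ the cost is smooth, and Step 3 applies to $c$ itself with $W=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inverse}]
Away from the origin, the Fourier transform of $|x|^p$ equals $\gamma|\xi|^{-d-p}$, where
\[
\gamma=2^{d+p}\pi^{d/2}\,\frac{\Gamma((d+p)/2)}{\Gamma(-p/2)}\neq0.
\]
Use a smooth dyadic partition of unity in frequency to write $\zeta=\sum_{j\ge0}\zeta_j$. Here $\widehat\zeta_0$ vanishes near the origin, and $\widehat\zeta_j$ is supported where $|\xi|\asymp2^{-j}$ for $j\ge1$. Define Schwartz functions $H_j$ by $\widehat H_j=\gamma^{-1}|\xi|^{d+p}\widehat\zeta_j$. Then $|\cdot|^p*H_j=\zeta_j$. Scaling and integration by parts give
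\[
|H_j(z)|\le C\,2^{-j(2d+p)}(1+2^{-j}|z|)^{-2d-p-1}.
\]
Thus $\sum_j|H_j(z)|\le C(1+|z|)^{-2d-p}$. By dominated convergence, $H:=\sum_jH_j$ has the required properties.
\end{proof}

\subsection{Remaining proofs from Section \ref{sec:qot}}

\begin{proof}[Proof of Lemma \ref{lem:qreg}]
The hypograph of $f-|\cdot|^2$ is the convex set
\[
\Big\{(x,t):\int\big(t+2x\cdot y+g(y)-|y|^2\big)_+\,d\nu(y)\le\veps\Big\}.
\]
So $f-|\cdot|^2$ is concave, and the same description shows that it is $2R$-Lipschitz. Hence $u_y$ is concave and $4R/\veps$-Lipschitz; this concavity is well known, see for example \cite{GBN}. It follows that $q_y=u_y-(u_y\wedge0)$ is a difference of two concave Lipschitz functions.

Let $v$ be concave and $C$-Lipschitz on $\R^d$. The gap between a supporting affine function at $x_Q$ and $v$ is nonnegative and convex. On $\overline Q$ it is therefore at most the sum of its values at the points $x_Q+\ell e$, $e\in\{\pm1\}^d$. The linear terms cancel in this sum, so
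\[
E_2(v,Q)\le\frac12\sum_e\big[2v(x_Q)-v(x_Q+\ell e)-v(x_Q-\ell e)\big].
\]
For fixed $e$, these nonnegative second differences telescope to $O(\ell)$ along each line of centers in direction $e$. Only $O(\ell^{1-d})$ such lines contain centers of $\cD_\ell$. This proves the first bound. The second follows because $E_2(q_y,Q)\lesssim\ell$.

By \eqref{eq:super} and the continuity of $q_y$, we have $\nabla F(x)=2x-2\int y\,q_y(x)\,d\nu(y)$. So on $\overline Q$ the gradient is within $C\int E_2(q_y,Q)\,d\nu(y)$ of an affine vector field. Integrating that field along segments from $x_Q$ produces a polynomial of degree at most two. Hence
\[
E_3(F,Q)\lesssim\ell\int E_2(q_y,Q)\,d\nu(y).
\]
The third bound follows from the second by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:qlin}]
We use a coercivity estimate for the dual problem, similar to those in \cite{GNR,GNS}. Let $(f+a,g+b)$ be the maximizers from Lemma \ref{lem:dual} for $(\hat\mu,\nu)$, and put $D(x,y):=(a(x)+b(y))/\veps$. The functions $u=u_y(x)$ and $u+D$ are uniformly Lipschitz on $B_1\times B_R$, and each takes values on both sides of one, with equality allowed. So both are uniformly bounded.

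Since $\Phi_{\hat\mu,\nu}(f,g)=\cC(\mu,\nu)+\int F\,d\sigma$, the quantity to be bounded is
\[
\Xi:=\Phi_{\hat\mu,\nu}(f+a,g+b)-\Phi_{\hat\mu,\nu}(f,g)\ge0.
\]
Put $s(y):=\int q_y\,d\sigma$. The marginal equations for $(f,g)$ give $\int s\,d\nu=0$ and
\[
\Xi=-\int b\,s\,d\nu-\veps\iint\big[\psi(u+D)-\psi(u)-\psi'(u)D\big]\,d\hat\mu\,d\nu.
\]
The bracket is nonnegative. Where $u\ge1/4$, it is at least $\min\{D^2/2,|D|/8\}\gtrsim D^2$. We will show that
\begin{equation}\label{eq:poincare}
\Var_\nu(b)\lesssim S:=\iint_{\{u\ge1/4\}}(a(x)+b(y))^2\,d\hat\mu\,d\nu.
\end{equation}
This suffices, since it gives
\[
\Xi\le\Var_\nu(b)^{1/2}\|s\|_{L^2(\nu)}-C^{-1}\Var_\nu(b)\lesssim\|s\|_{L^2(\nu)}^2.
\]

Let $\eta:=1\wedge\veps/(48R)$, and let $(x_i)$ be a fixed finite $\eta$-net of $B_1$. Put
\[
U_i:=B_{3\eta}(x_i)\cap B_1,\qquad V_i:=\{y\in B_R:u_y(x_i)\ge1/2\}.
\]
Then $u\ge1/4$ on $U_i\times V_i$. Since $q_y(x_i)$ is bounded and has $\nu$-mean one, $\nu(V_i)\gtrsim1$. The sets $V_i$ cover $B_R$, because for every $y$ some $x\in B_1$ satisfies $u_y(x)\ge1$.

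Call $i$ and $j$ neighbors if $|x_i-x_j|\le2\eta$. The resulting graph is connected. If $\sqrt d\,\ell\le\eta/2$, then for neighbors, and also for $i=j$,
\[
\hat\mu(U_i\cap U_j)\ge\hat\mu(B_\eta(x_i))\ge\mu(B_{\eta/2}(x_i))\gtrsim1.
\]
Let $a_i$ and $b_i$ be the means of $a$ under $\hat\mu(\cdot\,|\,U_i)$ and of $b$ under $\nu(\cdot\,|\,V_i)$. Integration over $U_i\times V_i$ gives
\[
\Var_{\hat\mu(\cdot|U_i)}(a)+\Var_{\nu(\cdot|V_i)}(b)+(a_i+b_i)^2\lesssim S.
\]
For neighbors, comparing both $a_i$ and $a_j$ with $a$ on $U_i\cap U_j$ yields $(a_i-a_j)^2\lesssim S$. By connectedness, $(b_i+a_1)^2\lesssim S$ for all $i$. Therefore
\[
\Var_\nu(b)\le\sum_i\int_{V_i}(b+a_1)^2\,d\nu\lesssim S,
\]
which is \eqref{eq:poincare}.
\end{proof}

\end{document}
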